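# Exact identification of nonlinear controllers under bounded sensor noise: theory and computation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fagiano and Novara [1] learn an unknown feedback law from noisy closed-loop data. They absorb the sensor noise into an equation error and fit the law to the measured pairs, regardless of their order in time. This manuscript asks whether the law can be recovered *exactly* when the sensor noise has a fixed size and no statistical structure.

We show that it can, under two conditions. The data must explore all admissible values of the state and of the box-bounded noise. The plant must satisfy a sensitivity condition with known constants, which holds at every noise level for linear plants without zero columns, and below a noise threshold for their smooth nonlinear counterparts. Under the same conditions, no method that ignores the order of the samples can guarantee a contracting loop.

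For Lipschitz laws with $n$ feedback variables, $n$ disturbances and known noise bounds, we also find the minimax error on an interior region under a quantitative exploration condition. After $N$ samples it is of order $(\ln N/N)^{1/(4n+1)}$.

## 2 Problem formulation

Throughout, $\|\cdot\|$ is the $\infty$-norm, $B_\rho$ is its closed ball of radius $\rho$ about the origin, and $\mathbf 1_i$ is the $i$-th unit vector. An unknown plant and an unknown controller operate in closed loop:
$$y(t+1)=f(y(t),u(t),e_s(t)),\qquad u(t)=\kappa(y(t)).\tag{1}$$
The variables $y$, $u$, $e_s$ stay in compact sets $Y\subset\mathbb R^n$, $U\subset\mathbb R$, $E_s\subset\mathbb R^{n_e}$. We write $w=(y,u)$ and let $\Gamma$ be the closure of the graph of $\kappa$ over $Y$. The *record* available to the designer is
$$\tilde w(t)=(\tilde y(t),\tilde u(t))=w(t)+q(t),\qquad q(t)=(e_y(t),e_u(t)),\qquad t=0,\dots,N.$$

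**Assumption 1.** The map $f$ is Lipschitz on $\mathbb R^{n+1}\times E_s$ with a constant $L_f\ge1$. We put $\Lambda\doteq L_f+1$. □

**Assumption 2.** For all $t$, $q(t)\in Q\doteq\prod_{i=1}^{n+1}[-\varepsilon_i,\varepsilon_i]$. □

Let $Q_y$ be the product of the first $n$ factors of $Q$. For $\sigma\in\{\pm1\}^{n+1}$, let $\sigma\varepsilon$ be the vertex $(\sigma_i\varepsilon_i)_i$ of $Q$. One measured transition is determined by the *hidden vector*
$$\zeta(t)\doteq(w(t),q(t),e_s(t),e_y(t+1))\in\Omega\doteq\Gamma\times Q\times E_s\times Q_y .$$

**Assumption 3.** The sequence $\zeta(t)$ is dense in $\Omega$. □

This is a tightness condition in the spirit of [1, 2]. It allows the noise to be biased, colored and dependent on the state. It holds almost surely if $\kappa$ is continuous, the loop is a contraction started on its attractor $Y$, and the pairs $(q(t),e_s(t))$ are i.i.d. with support $Q\times E_s$.

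Tightness is imposed here on the physical noises. In [1, Assumption 5] it is imposed on $d=\tilde u-\kappa(\tilde y)$, which must fill the same interval near every point of $Y$. The two conditions are incompatible if all $\varepsilon_i>0$, $Y$ is connected, and $\kappa$ is continuous and nonconstant. Indeed, $\limsup d\le\varepsilon_{n+1}$ as $\tilde y$ approaches a maximizer of $\kappa$ on $Y$, whereas Assumption 3 gives $d>\varepsilon_{n+1}$ elsewhere.

**Assumption 4.** There are $\mu>0$ and $\rho\in(0,\infty]$ with the following property. For each $w_0\in\Gamma$ there are $p\in\mathbb R^n$ with $\|p\|_1=1$, and $\sigma\in\{\pm1\}^{n+1}$, such that
$$p^T\big(f(w+a\sigma_i\mathbf 1_i,e)-f(w,e)\big)\ge\mu a\tag{2}$$
for all $i\le n+1$, $e\in E_s$ and $a\ge0$, whenever $w$ and $w+a\sigma_i\mathbf 1_i$ lie in $w_0+2Q+B_{2\rho}$. □

In words, near each operating point some combination of the next outputs responds monotonically to every feedback variable and to the input. The designer knows neither $p$ nor $\sigma$.

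Let $\gamma_f$ be the Lipschitz constant of $f$ in $u$, and $\gamma_{g,y}$ that of $y\mapsto f(y,\kappa(y),e_s)$. For a learned controller $\hat\kappa$, let $\gamma_\Delta$ be the Lipschitz constant of $\kappa-\hat\kappa$ on $Y$. The sufficient condition for finite-gain stability in [1, Theorem 1] is
$$\gamma_\Delta<(1-\gamma_{g,y})/\gamma_f.\tag{3}$$

**Problem 1:** with the noise bounds held fixed, use the record to:

1. recover $\Gamma$ and the noise bounds as $N\to\infty$;
2. obtain a controller that satisfies (3) for all large $N$;
3. attain the best possible rate of convergence. □

## 3 Theoretical results and computation

We first show that Problem 1 cannot be solved from the unordered measurements. We then give an algorithm based on consecutive measurements, describe the plants to which it applies, and analyze its convergence.

### 3.1 Closed loop stability with unordered data

Call a learning rule *order-blind* if its output depends only on the multiset $\{\tilde w(0),\dots,\tilde w(N)\}$. Algorithm 1 of [1] is of this kind once its estimates of $\gamma_f$ and $\gamma_{g,y}$ are replaced by the true values.

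**Theorem 1.** *Let $n=1$ and $\varepsilon_1,\varepsilon_2>0$. There are two smooth loops with the same $\gamma_f$ and with $\gamma_{g,y}=1/4$, and a record of each, such that Assumptions 1–4 hold and every deterministic order-blind rule fails on one of them. Precisely, for infinitely many $N$ the map $y\mapsto f(y,\hat\kappa(y),e_s)$ is not a contraction on $Y$, and (3) is violated.*

*Proof.* Given in the Appendix. □

The rule may even know the noise bounds and the two candidate loops. The obstruction is that sensor noise can hide a narrow feature of $\kappa$ behind its neighbors. Such a feature has a small height, but its slope can decide whether the loop contracts.

### 3.2 Learning algorithm

Fix $\theta\in(0,1]$. For $i=1,\dots,n+1$, define the thin cones
$$C_i^{\pm1}\doteq\{v\in\mathbb R^{2n+1}:\ 0<\pm v_i\le\rho,\ \ |v_j|\le\theta|v_i|\ \text{ for all }j\ne i\}.$$

**Algorithm 1.** Noise removal and controller learning.

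1. Form the vectors $z(t)\doteq(\tilde w(t),\tilde y(t+1))$ for $t=0,\dots,N-1$.
2. Call a pair $(t,\sigma)$ *exposed* if none of the sets $z(t)+C_i^{\sigma_i}$, $i=1,\dots,n+1$, contains a sample $z(k)$.
3. Let $m_i^\pm$ be the largest value of $\tilde w_i(t)$ over the exposed pairs with $\sigma_i=\pm1$. Set $\hat\varepsilon_i\doteq(m_i^+-m_i^-)/2$.
4. Set $\hat\Gamma\doteq\{\tilde w(t)-\sigma\hat\varepsilon:\ (t,\sigma)\text{ exposed}\}$.
5. Given a class $\mathcal F$ of candidate controllers, take
$$\hat\kappa\in\arg\min_{\phi\in\mathcal F}\ \max_{(y,u)\in\hat\Gamma}|u-\phi(y)|.$$
□

The algorithm uses the plant as a second sensor. If the noise $q_i(t)$ is not close to its upper bound, a larger reading is compatible with the same transition. Such a reading eventually appears in $z(t)+C_i^{+1}$. An exposed sample therefore has its noise close to a known vertex of $Q$, which can be subtracted. The role of $\tilde y(t+1)$ is to ensure that exposed samples exist near every point of $\Gamma$.

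The cone tests take $O(nN^2)$ operations and use no model of the plant. Step 5 is a linear program when $\mathcal F=\{\sum_ja_j\varphi_j:\|a\|_1\le R\}$ for finitely many basis functions $\varphi_j$.

Convergence results for set membership estimation, such as [2, 3, 4], treat the regressor as exactly measured. Set membership methods for errors in variables, such as [5], compute outer bounds on the parameters of a model. In statistics, consistent nonparametric estimation with noisy regressors is possible with a known noise law [6], with instruments [7], or with independent noise components [8]. These results rest on independence conditions, which are absent here.

Three known ideas enter our argument. Using a further measurement is the idea behind instrumental variables. The observation that a dilated surface can be reconstructed where the probe touches it at a single point underlies the certainty maps of scanning probe microscopy [9]. Our proof that exposed samples exist is a finite version of the cone argument of Bishop and Phelps [10].

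### 3.3 Parameter choice and admissible plants

Steps 1–4 need only a radius $\rho$ for which Assumption 4 holds, and an aperture satisfying
$$0<\theta\le\mu/(2\Lambda).\tag{4}$$
Smaller values of either parameter remain valid, so conservative prior bounds suffice. Since $\mu\le L_f$, condition (4) implies $\theta<1$.

**Proposition 1.** *Let $f(w,e_s)=f_0(w)+e_s$.*

*(a) If $f_0(y,u)=Ay+Bu$ and $[A\ B]$ has no zero column, Assumption 4 holds with $\rho=\infty$, for all noise bounds.*

*(b) If $f_0$ is $C^1$ and no column of its Jacobian vanishes on $Y\times U$, Assumption 4 holds whenever $\max_i\varepsilon_i$ is below a positive threshold that depends only on $f_0$, $Y$, $U$.*

*(c) The threshold cannot be dropped. For $n=2$ and any positive noise bounds, there are a smooth plant as in (b) and two distinct smooth controllers, both with $\gamma_{g,y}<1$, that produce the same infinite record under Assumptions 1–3.*

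*Proof.* Given in the Appendix. □

If $f_0$ is obtained by sampling a smooth differential equation with state $y$, then $\partial f_0/\partial y$ is invertible. The hypothesis of (b) then reduces to $\partial f_0/\partial u\neq0$.

### 3.4 Asymptotic analysis

Let $d_H$ denote the Hausdorff distance.

**Theorem 2.** *Let Assumptions 1, 2, 4 and condition (4) hold. Suppose that every point of $\Omega$ is within $\eta>0$ of some $\zeta(t)$ with $t<N$, and that $\delta\doteq2\Lambda\eta/\theta\le\rho/2$. Then*
$$\max_i|\hat\varepsilon_i-\varepsilon_i|\le\delta,\qquad d_H(\hat\Gamma,\Gamma)\le2\delta .$$
*In particular, both errors tend to zero under Assumption 3.*

*Proof.* Given in the Appendix. □

These bounds contain no term proportional to the noise level. They also require no regularity of $\kappa$, so they apply to switching laws.

**Corollary 1.** *In the setting of Theorem 2, let $\mathcal F$ be a set of $L$-Lipschitz functions on $\mathbb R^n$ that is compact under pointwise convergence and contains an extension of $\kappa$. Then*
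$$\sup_Y|\hat\kappa-\kappa|\le4(1+L)\delta .$$
*Suppose also that Assumption 3 holds and that the restrictions of $\mathcal F$ to $Y$ form a compact set in the Lipschitz norm. Then $\gamma_\Delta\to0$, and if $\gamma_{g,y}<1$, condition (3) holds for all large $N$.*

*Proof.* Given in the Appendix. □

Both compactness conditions hold for the class described in Section 3.2 when its basis functions are Lipschitz. In particular, Algorithm 1 succeeds on both loops of Theorem 1.

To obtain a rate, we replace Assumption 3 by a local quantitative version.

**Assumption 5.** All $\varepsilon_i$ are positive, and $E_s$, $Y_0$, $Y_1$ are $n$-dimensional boxes with $Y_0+3Q_y\subset Y_1\subset Y$. There are an integer $T\ge1$ and $c>0$ such that, for $t\ge T$, the law of $(y(t),q(t),e_s(t),e_y(t+1))$ given $\zeta(0),\dots,\zeta(t-T)$ dominates $c$ times the uniform law on $Y_1\times Q\times E_s\times Q_y$. □

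**Theorem 3.** *Let the noise bounds be known, and put $r_N\doteq(\ln N/N)^{1/(4n+1)}$.*

*(a) Let Assumptions 1, 2, 4, 5 and condition (4) hold, and let $\kappa$ be $L$-Lipschitz. Compute $\hat\Gamma$ with $\hat\varepsilon=\varepsilon$. Set $\hat\kappa(y)=u'$, where $(y',u')\in\hat\Gamma$ minimizes $\|y'-y\|$. For large $N$,*
$$\mathbb P\Big(\sup_{Y_0}|\hat\kappa-\kappa|\le Cr_N\Big)\ge1-1/N,$$
*where $C$ depends only on the constants and boxes in the hypotheses.*

*(b) For every $n$ and all positive noise bounds, there are a linear plant, boxes $E_s,Y_0,Y_1$ and constants $T,c,c'>0$ with the following property. For every large $N$ and every learning rule, even one that knows the plant, there are a $1$-Lipschitz controller with $\gamma_{g,y}\le1/2$ and a noise process, satisfying the hypotheses of (a), for which*
$$\mathbb P\Big(\sup_{Y_0}|\hat\kappa-\kappa|\ge c'r_N\Big)\ge1/3 .$$

*Proof.* Given in the Appendix. □

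With exactly measured regressors, Lipschitz interpolation attains the exponent $1/(n+1)$, see [3]. Sensor noise adds $3n$ to the denominator, because the present sensor noise, the disturbance and the next sensor noise may all have to be extreme together. Part (b) uses dependent noise, as Assumption 5 permits. It makes no claim about independent noise.

**Example: a first-order plant.** Let $y(t+1)=\frac12y(t)+\frac12u(t)+e_s(t)$. Whatever the controller,
$$\tilde y(t+1)-\tfrac12\tilde y(t)-\tfrac12\tilde u(t)=e_s(t)+e_y(t+1)-\tfrac12e_y(t)-\tfrac12e_u(t).$$
The right side is close to its minimum only if $q(t)$ is close to $(\varepsilon_1,\varepsilon_2)$, and at those times the true pair $(y,u)$ can be read off. Algorithm 1 finds such times without knowing the coefficients. Here $\Lambda=3$, $\mu=1/2$ and $\rho=\infty$. With $\theta=1/12$, Theorem 2 gives $d_H(\hat\Gamma,\Gamma)\le144\,\eta$ at every noise level.

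## Appendix

The negative results all explain one record by two different trajectories. They rely on the fact that
$$|v|\le a,\quad|d|\le a,\quad vd\ge0\quad\Longrightarrow\quad|v-d|\le a.\tag{5}$$

*Proof of Theorem 1.* Put $r=\min\{\varepsilon_1,\varepsilon_2,1\}$ and $I=[-r/4,r/4]$. Let $\kappa_0$ be smooth, compactly supported and zero on $I$. Let it take both values $\pm r/2$ in each of the intervals $(r/4,r/2)$ and $(-r/2,-r/4)$. We call four such points of its graph *anchors*.

Choose $b>0$ with $b|\kappa_0'|\le1/8$. Choose a smooth $\beta$ supported in $I$, with $|\beta|<r/2$ and $b\beta'\le1/8$ everywhere, and $b\beta'=-2$ on some interval. A short steep descent followed by a slow recovery will do. Put $\kappa_1=\kappa_0+\beta$ and, for $j=0,1$,
$$f_j(y,u,e)=y/4+b(u-\kappa_j(y))+e,\qquad E_s=[-3/4,3/4],\qquad Y=[-1,1].$$
Since $\partial_yf_j\ge1/8$ and $\partial_uf_j=b$, Assumption 4 holds with $\rho=\infty$. Both closed loops are $y(t+1)=y(t)/4+e_s(t)$.

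For any $\hat\kappa$, the two maps $y\mapsto f_j(y,\hat\kappa(y),e)$ differ by $b\beta$. One of them therefore has Lipschitz constant at least $1$. That constant is at most $1/4+b\gamma_\Delta$, so (3) fails for the same $j$. It remains to construct two records that satisfy Assumption 3 and are permutations of each other for infinitely many $N$.

Call a finite trajectory a *block* if it starts in $[-1/2,1/2]$. Every point of this interval can be reached in one step from every point of $Y$, so blocks can be concatenated freely. All their states lie in $(-1,1)$.

Each $y\in(-1,1)$ ends a block whose earlier states, its *prefix*, avoid $I$. For $|y|\le1/2$ the prefix is empty. For $y>1/2$, take the predecessor $\max\{1/2,4y-3\}$ and repeat until $1/2$ is reached. Negative $y$ is symmetric.

Every measurement possible in one loop is also possible in the other. If the state is outside $I$, keep it. Otherwise, move $w$ to the anchor for which the displacement has the signs of $q$, and apply (5).

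Now list a countable dense set of hidden vectors of both loops, with $|y|<1$, and treat them in turn. For a vector of loop $j$, append to record $j$ a block that realizes it. Then, for each measurement in that block, choose a state $y'$ explaining it in the other loop. Append the prefix of $y'$, measured without noise, to both records. In the other record only, follow this prefix by $y'$ with the given measurement.

After each vector has been treated, the two records are permutations of each other. Both satisfy Assumption 3. □

*Proof of Proposition 1.* For (a), take $p$ outside the $n+1$ hyperplanes orthogonal to the columns of $[A\ B]$. Let $\sigma$ be the sign vector of $p^T[A\ B]$.

For (b), make the same choice for the Jacobian at each point of $Y\times U$. By continuity, (2) holds in a neighborhood of that point with some $\mu>0$. A finite subcover and its Lebesgue number give a common $\mu$ and a common radius $r_0$. It suffices that $2\max_i\varepsilon_i+2\rho<r_0$.

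For (c), put $r=\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3,1/2\}$. Choose 32 distinct points $y^\tau\in B_{r/2}$, indexed by $\tau\in\{\pm1\}^5$, with sign vectors $(\tau_1,\tau_2)$. Compactly supported diffeomorphisms of the plane act transitively on finite tuples of distinct points. Hence there is one, $\Psi$, such that $\Psi(0)=0$ and $\Psi(y^\tau)$ has signs $(\tau_4,\tau_5)$.

Let $\kappa_0$ be smooth and compactly supported, with $\kappa_0(0)=0$ and $\kappa_0(y^\tau)=\tau_3r/2$. Put
$$f_0(y,u)=a\big(\Psi(y)+bu\mathbf 1_1\big),\qquad E_s=B_1,$$
with $b>0$ so small that $(y^\tau,\kappa_0(y^\tau),f_0(y^\tau,\kappa_0(y^\tau)))$ has signs $\tau$ for every $a>0$.

Obtain $\kappa_1$ by adding to $\kappa_0$ a nonzero smooth bump supported in a neighborhood $I$ of $0$ that contains no $y^\tau$. Take $I$ and the bump small. Then moving any point of either graph over $I$ to $(y^\tau,\kappa_0(y^\tau))$ changes $w$ by at most $r$, and changes $(w,f_0(w))$ by a vector with signs $\tau$. Finally, take $a>0$ so small that both loops contract and $\|f_0\|\le1/4$ on both graphs over $B_2$.

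Consider a trajectory from $0$ that switches arbitrarily between the two controllers, and fix $j\in\{0,1\}$. Whenever $u(t)\ne\kappa_j(y(t))$, make the move whose $\tau$ agrees with the signs of $(q(t),e_s(t))$. Adjust the noises so that the record and the plant equation are preserved.

A disturbance leading into a moved state now has norm at most $1/2$. Every other altered noise is admissible by (5). So the same record is produced by $\kappa_j$ alone, for either $j$.

For loop $j$, let $Y$ be the closure of the set reachable from $0$. The origin can be reached in one step from all of $B_2$. We can therefore concatenate excursions from $0$ that realize countable dense sets of hidden vectors of both loops. Each excursion uses one controller through both times of the transition it realizes. For that controller the moves leave the hidden vector unchanged, so both loops satisfy Assumption 3. □

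*Proof of Theorem 2.* We have $z(t)=Z(\zeta(t))$, where $Z(w,q,e,v)=(w+q,f(w,e)+v)$ is $\Lambda$-Lipschitz. Every point of $Z(\Omega)$ is thus within $\lambda\doteq\Lambda\eta=\theta\delta/2$ of a sample.

*Step 1: every exposed pair satisfies $\|q(t)-\sigma\varepsilon\|\le\delta$.* Suppose instead that $\sigma_iq_i(t)<\varepsilon_i-\delta$ for some $i$. Adding $\sigma_i\delta$ to $q_i(t)$ gives another point of $\Omega$, whose image under $Z$ is $z(t)+\sigma_i\delta\mathbf 1_i$.

Let $z(k)$ be within $\lambda$ of this image, and put $v=z(k)-z(t)$. Then
$$0<\delta-\lambda\le\sigma_iv_i\le\delta+\lambda\le\rho,\qquad|v_j|\le\lambda\le\theta(\delta-\lambda)\quad(j\ne i).$$
Hence $v\in C_i^{\sigma_i}$, a contradiction.

*Step 2: for $w_0\in\Gamma$ and $(p,\sigma)$ as in Assumption 4, some exposed pair $(t,\sigma)$ satisfies $\|\tilde w(t)-\sigma\varepsilon-w_0\|\le\delta$.* Define
$$h(w)=\min_{e\in E_s,\,v\in Q_y}p^T(f(w,e)+v),\qquad\Phi(\tilde w,y')=p^Ty'-h(\tilde w-\sigma\varepsilon).$$
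The function $h$ inherits the monotonicity (2), and $\Phi$ is $\Lambda$-Lipschitz. Let $(e^*,v^*)$ attain the minimum at $w_0$, and put $z^*=Z(w_0,\sigma\varepsilon,e^*,v^*)$. Then $\Phi(z^*)=0$. Two facts hold on the box $D=z^*+B_{2\rho}$.

First, let $z(t)\in D$. Both $\tilde w(t)-\sigma\varepsilon$ and $w(t)$ lie in $w_0+2Q+B_{2\rho}$. The second is obtained from the first by adding $\sigma\varepsilon-q(t)$, which is a nonnegative combination of the vectors $\sigma_i\mathbf 1_i$. Therefore $h(\tilde w(t)-\sigma\varepsilon)\le h(w(t))\le p^T\tilde y(t+1)$, that is,
$$\Phi(z(t))\ge0.\tag{6}$$

Second, let $z,z+v\in D$ with $v\in C_i^{\sigma_i}$. Change coordinate $i$ first and the other coordinates afterwards. Since $\|v\|=|v_i|$, conditions (2) and (4) give
$$\Phi(z+v)\le\Phi(z)-\mu|v_i|+\Lambda\theta|v_i|\le\Phi(z)-\Lambda\theta\|v\|.\tag{7}$$

Start at a sample within $\lambda$ of $z^*$, where $\Phi\le\Lambda\lambda$. As long as the current sample is not exposed with signs $\sigma$, move to a sample in one of its cones.

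By induction, the total length of the moves is at most $\lambda/\theta$. Indeed, this bound keeps the current sample within $\lambda+\lambda/\theta\le\delta\le\rho$ of $z^*$. The next sample then lies in $D$, and (6) and (7) give the same bound for the extended path.

Since $\Phi$ decreases strictly and there are finitely many samples, the process stops. It stops at an exposed pair within $\delta$ of $z^*$, which proves Step 2.

*Step 3: conclusion.* The pair $(-p,-\sigma)$ also satisfies (2), so Step 2 holds for $-\sigma$ as well. Apply it to a point of $\Gamma$ that maximizes $w_i$. Together with Step 1, this gives
$$\big|m_i^\pm-(\max_\Gamma w_i\pm\varepsilon_i)\big|\le\delta,$$
and hence $|\hat\varepsilon_i-\varepsilon_i|\le\delta$.

By Steps 1 and 2, the set of points $\tilde w(t)-\sigma\varepsilon$, over exposed pairs, is within Hausdorff distance $\delta$ of $\Gamma$. Replacing $\varepsilon$ by $\hat\varepsilon$ adds at most $\delta$. □

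*Proof of Corollary 1.* The residual of $\kappa$ on $\hat\Gamma$ is at most $2(1+L)\delta$, and so is that of $\hat\kappa$. For $y\in Y$, choose $(y',u')\in\hat\Gamma$ within $2\delta$ of $(y,\kappa(y))$. Then
$$|\hat\kappa(y)-\kappa(y)|\le2L\delta+2(1+L)\delta+2\delta=4(1+L)\delta.$$
Under the additional hypotheses, $\hat\kappa\to\kappa$ uniformly on $Y$. Thus $\kappa$ is the only possible limit point in the Lipschitz norm, and compactness gives $\gamma_\Delta\to0$. □

*Proof of Theorem 3(a).* Cut the $(4n+1)$-dimensional box $Y_1\times Q\times E_s\times Q_y$ into $k^{4n+1}$ congruent boxes. Apply Assumption 5 at times $T,2T,\dots$. The probability that some small box is never visited is at most
$$k^{4n+1}\exp\big(-ck^{-(4n+1)}\lfloor(N-1)/T\rfloor\big).$$
For $k=\lfloor c_1/r_N\rfloor$ with $c_1$ small, and $N$ large, this is at most $1/N$.

Outside this event, every point of $\Omega$ with $y\in Y_1$ is within $\eta=O(r_N)$ of some $\zeta(t)$. Put $\delta=2\Lambda\eta/\theta$, and take $N$ so large that $\delta\le\min\{\rho/2,\min_i\varepsilon_i\}$. In the proof of Theorem 2, Step 1 then applies to all samples with $y(t)\in Y_1$, and Step 2 applies to all $w_0$ over $Y_0$.

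Let $y\in Y_0$. By Step 2, the selected point $(y',u')=\tilde w(t)-\sigma\varepsilon$ satisfies $\|y'-y\|\le\delta$. Its true state lies in $y'+2Q_y\subset Y_1$. Step 1 therefore gives $\|(y',u')-w(t)\|\le\delta$, and so $|u'-\kappa(y)|\le(1+2L)\delta$. □

*Proof of Theorem 3(b).* After rescaling all signals by one factor, we may assume $\varepsilon_i\le1/8$ for all $i$. Below, $s>0$ is a sufficiently small scale.

*Step 1: the loops.* Take $Y=B_2$, $Y_1=B_{5/8}$, $Y_0=B_{1/4}$, $E_s=B_1$, $y(0)=(1,\dots,1)$ and
$$f(w,e)=F(w)+e,\qquad F(y,u)=y/32+u\mathbf 1_1/2 .$$
Assumption 4 holds by Proposition 1(a).

Let $\psi$ be the triangle wave of period $8$ and slopes $\pm1/2$, with $\psi(\pm2)=\pm1$. The *cells* are the cubes $x+B_s$ with $x\in8s\mathbb Z^n$. A cell is *free* if $x\in16s\mathbb Z^n\cap B_{1/8}$. There are $M\ge(128s)^{-n}$ free cells, all contained in $Y_0$. Define
$$\kappa_\omega(y)=s\psi(y_1/s)+\tfrac14\sum_{x\in8s\mathbb Z^n}\omega_x\,(s-\|y-x\|)_+ ,$$
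where $\omega_x\in\{0,1\}$ on free cells and $\omega_x=1$ on all others.

These controllers are $3/4$-Lipschitz, so $\gamma_{g,y}\le13/32$. They satisfy $|\kappa_\omega|\le s$ everywhere and $|\kappa_\omega|\le s/2$ on cells. Also, $\|F\|\le1/8$ on their graphs over $Y$.

*Step 2: an auxiliary record.* Draw $\bar q(t)=(\bar e_y(t),\bar e_u(t))$ and $\bar e_s(t)$ uniformly, together with a fair coin for each $t$, all independently. We use the following terms.

- A noise component is *tight* if it is within $40s$ of one of its bounds.
- Coordinate $i\le n$ is *blocked* at time $t$ if $\bar e_{s,i}(t)$ is tight and at least one of $\bar e_{y,i}(t+1)$, $\bar e_{s,i}(t+1)$ is tight.
- Time $t$ is *critical* if all components of $\bar q(t)$ are tight and all coordinates are blocked.

A time is critical with probability $O(s^{3n+1})$.

Run the plant with these noises and with $\bar u(t)=\kappa_\omega(\bar y(t))$, subject to one exception. If $\bar y(t)$ lies in a free cell $x$ and $t$ is not critical, use the coin in place of $\omega_x$. The record is $\tilde w(t)=\bar w(t)+\bar q(t)$. Call $t$ *wrong* if $\bar u(t)\ne\kappa_\omega(\bar y(t))$.

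*Step 3: the same record is produced by $\kappa_\omega$ with admissible noise.* At each wrong time we move $\bar w(t)$ onto the graph of $\kappa_\omega$. The move changes one coordinate $y_i$ by $d_y$, the input by $d_u$, and hence $F_i$ by $d_F$. We require:

- $d_y\,\bar e_{y,i}(t)\ge0$ if $\bar e_{y,i}(t)$ is tight;
- $d_u\,\bar e_u(t)\ge0$ if $\bar e_u(t)$ is tight;
- $d_F\,\bar e_{s,i}(t)\ge0$ if coordinate $i$ is blocked.

A wrong time is not critical, so one of two cases occurs.

In the first case, for some $i\ge2$ at most one of the first and third requirements is active. Take $d_u=0$, with $d_y=\pm8s$ if the coin was $1$ and $d_y=\pm4s$ if it was $0$. The new state lies in a cell that is not free, or outside all cells, respectively. For either sign the new point is on the graph, so the active requirement can be met.

In the second case, at most two of the three requirements are active for $i=1$. Move $y_1$ to $x_1+ks$ and $u$ to $s\psi(k)$, with $k$ taken from the table below. The new state is outside all cells, so the new point is on the graph. The signs follow from $|d_y-ks|\le s$, $s/2\le|d_u|\le3s/2$ and $d_F=d_y/32+d_u/2$.

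| $k$ | $2$ | $-6$ | $6$ | $-2$ | $-30$ | $30$ |
|---|---|---|---|---|---|---|
| sign of $d_y$ | + | − | + | − | − | + |
| sign of $d_u$ | + | + | − | − | + | − |
| sign of $d_F$ | + | + | − | − | − | + |

Any two prescribed signs occur together in some column, so the active requirements can be met. In both cases $|d_y|\le31s$ and $|d_u|,|d_F|\le2s$.

If $\bar e_{s,i}(t)$ is tight but coordinate $i$ is not blocked, we also shift $\bar y_i(t+1)$ by $-8s\operatorname{sign}\bar e_{s,i}(t)$. Here $|\bar y_i(t+1)|\ge3/4$, so time $t+1$ is not wrong. By periodicity, the shift does not change the value of $\kappa_\omega$. In particular, no time is altered twice.

Define new noises so that the record and the plant equation are preserved. A disturbance leading into a wrong time now has norm at most $1/2+1/8$. Every other altered component falls under one of three cases:

- it was not tight, and it changes by at most $31s$;
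- it was tight, and it moves inward because of the sign requirements;
- it is $\bar e_{s,i}(t)$ followed by a shift, and it moves inward by between $6s$ and $10s$.

By (5), all new noises are admissible.

*Step 4: Assumption 5 holds.* Let $\mathcal G_t$ be generated by the auxiliary noises and coins up to time $t$, and be trivial for $t<0$. Then $\bar y(t)$ is $\mathcal G_t$-measurable, and the new hidden vector $\zeta(t)$ is $\mathcal G_{t+2}$-measurable.

Given $\mathcal G_{t-3}$, with probability at least $1/2$ the component $\bar e_{s,1}(t-2)$ is not tight. On this event $t-2$ is not critical, so $\bar y(t-1)$ is determined by $\mathcal G_{t-2}$. Given $\mathcal G_{t-2}$, the vector
$$\big(F(\bar y(t-1),\kappa_\omega(\bar y(t-1)))+\bar e_s(t-1),\ \bar q(t),\ \bar e_s(t),\ \bar e_y(t+1)\big)$$
is then uniform on a box containing $Y_1\times Q\times E_s\times Q_y$.

Given also all the auxiliary noises, the coins make none of the times $t-1,t,t+1$ wrong with probability at least $1/8$. In that case the displayed vector equals $(y(t),q(t),e_s(t),e_y(t+1))$. Assumption 5 follows with $T=5$ and $c=(5/8)^n/16$.

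*Step 5: some cell is likely to stay hidden.* Say that a free cell is *revealed* at time $t$ if $t$ is critical and $\bar y(t)$ lies in that cell. Given $\mathcal G_{t-2}$, the vector $F(\bar w(t-1))$ has at most four possible values. Visiting a given cell therefore forces $\bar e_s(t-1)$ into a set of probability at most $4s^n$. Criticality of $t$ depends only on later noises. So a given cell is revealed at time $t$ with conditional probability at most $\pi=C_1s^{4n+1}$.

Let $J_t$ be the set of free cells not revealed up to time $t$, and put $H(k)=\sum_{j=1}^k1/j$. At time $t$, the quantity $H(|J_t|)$ drops only if a cell of $J_{t-1}\subset J_{t-3}$ is revealed. The drop is then $1/|J_{t-1}|\le3/|J_{t-3}|$. Since $J_{t-3}$ is $\mathcal G_{t-2}$-measurable, the expected drop is at most $3\pi$. No cell is revealed at time $0$, so
$$\mathbb P(J_N=\emptyset)\le3\pi N/H(M)\le3\pi N/\ln M .$$
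Take $s=c_2r_N$ with $c_2\le1$. For large $N$ we have $\ln M\ge\frac16\ln N$, so this probability is at most $1/3$ when $c_2$ is small.

Finally, draw the free entries of $\omega$ uniformly and independently of everything else. On the event $J_N\ne\emptyset$, flip $\omega_x$ at the first cell of $J_N$ in a fixed ordering. This leaves the auxiliary trajectory up to time $N$ unchanged, and hence also the record and $J_N$. It is therefore a measure-preserving involution.

The two controllers differ by $s/4$ at $x\in Y_0$, so any estimate errs by at least $s/8$ for one of them. This error occurs with probability at least $\frac12\cdot\frac23=\frac13$ on average over $\omega$, and hence for some $\omega$. □
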